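\documentclass[english]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proofsketch}{\par\noindent{\bf Sketch of Proof.\ }}{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Rates for Kernel Semi-implicit Variational Inference}
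\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel semi-implicit variational inference (KSIVI) fits a Gaussian mixture to a target by minimizing a Monte Carlo estimate of the squared kernel Stein discrepancy (KSD). Yu, Cheng, Zhang and Zhang bound its excess risk by $\tO(S^2\sqrt{H/n})$, where $n$ is the sample size, $H$ is the metric entropy of the variational family, and $S$ bounds the scores that the family can produce. Under the same assumptions we prove the bound
\[
b\kappa_*\sqrt{H/n}+\kappa_*^{3/2}\sqrt{SH/n}+b^2H/n+S^2H^2/n^2
\]
for the empirical objectives that use all pairs of samples. Here $\kappa_*$ is the smallest KSD in the family and $b\le 2S$. For the Gaussian kernel, $b$ depends only on the bandwidth and on the smoothness of the target. For a well-specified family the rate thus improves from $n^{-1/2}$ to $n^{-1}$, and $S$ enters only at order $n^{-2}$. The main tool is a self-bounding inequality, by which the KSD controls the variance of its own estimator. For the Gaussian kernel we prove minimax lower bounds showing that each of the four terms is necessary up to logarithmic factors. We also sharpen the bound for the paired objective studied previously, and show that this objective cannot attain the fast rate.
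\end{abstract}

\section{Introduction}

Variational inference approximates a posterior by the closest member of a chosen family of distributions. Semi-implicit families \citep{yin2018} are obtained by mixing a Gaussian whose mean and scale are neural networks of a random input. They are flexible and easy to sample, but their densities cannot be evaluated. Kernel semi-implicit variational inference (KSIVI) avoids the density by minimizing the squared kernel Stein discrepancy (KSD), which can be estimated from the target score and the conditional Gaussian score alone \citep{cheng2024,yu2026}.

How many Monte Carlo samples does this require? Let $\cL(\phi)$ be the squared KSD of the member $\phi\in\Phi$, and let $\kappa_*^2=\inf_\Phi\cL$. The statistical guarantee of \citet[Theorem 4.5]{yu2026} concerns empirical risk minimization (ERM) over $n$ independent pairs of samples. Up to logarithms and a discretization term, it reads
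\begin{equation}\label{eq:old}
\cL(\hat\phi)-\kappa_*^2\lesssim S^2\sqrt{H/n}.
\end{equation}
Here $H$ is the metric entropy of $\Phi$ plus a confidence term, and $S\approx LJ$, where $L$ is the Lipschitz constant of the target score and $J$ bounds the growth of the networks. This bound does not improve when the family approximates the target well. Its constant is also set by the worst member of the family: $J$ is typically a product of layer norms, and can be far larger than the scale of the posterior.

In this paper we remove both losses and determine what remains. We study the two objectives whose gradients KSIVI uses in training. They average over all pairs of samples, and we prove that their minimizers satisfy
\begin{equation}\label{eq:new}
\cL(\hat\phi)-\kappa_*^2\lesssim b\kappa_*\sqrt{\frac Hn}+\kappa_*^{3/2}\sqrt{\frac{SH}{n}}+\frac{b^2H}{n}+\frac{S^2H^2}{n^2}
\end{equation}
(Theorem~\ref{thm:main}). One always has $b,\kappa_*\le 2S$. For the Gaussian kernel of bandwidth $h$ one has $b\le\sqrt L+2Lh$, whatever the family. With this kernel and a well-specified family, the number of samples sufficient for risk $\varepsilon$ falls from
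\[
\tO\Big(\frac{HL^4J^4}{\varepsilon^2}\Big)\qquad\text{to}\qquad\tO\Big(\frac{H(L+L^2h^2)}{\varepsilon}+\frac{HLJ}{\sqrt\varepsilon}\Big).
\]
We assume no identifiability, curvature or log-concavity. The proof rests on a self-bounding inequality (Theorem~\ref{thm:self}): after a mild truncation, the root mean square of the KSIVI loss is at most $40b^2+4S\cdot\mathrm{KSD}$.

We then show that \eqref{eq:new} is sharp. For the Gaussian kernel, in every dimension, we prove a lower bound with the same four terms for every estimator that accesses the mixing distribution through samples (Theorem~\ref{thm:lower}). On the class of problems with $\kappa_*\le\kappa$, the two bounds agree up to logarithms as soon as $\kappa/(Lh)$ is at least an inverse polynomial in $n$. If $Lh^2$ is bounded, they agree down to $\kappa=0$. Finally, we improve \eqref{eq:old} for the paired objective itself, and show that this objective can have risk of order $n^{-1/2}$ even when $\kappa_*=0$ (Proposition~\ref{prop:pair}).

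\section{Background}

\paragraph{Notations}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of a Euclidean or Hilbert space, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Products $x\odot y$ and quotients $x/y$ of vectors are taken coordinatewise. The covering number $\cN(\Phi,\epsilon)$ counts closed balls of radius $\epsilon$ with centers in $\Phi$, so that $\cN(\Phi,0)=|\Phi|$. A prime on a random variable denotes an independent copy. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to universal positive constants. In informal comparisons, $\tO$ also hides logarithms and the dependence on the quantities $d_z$, $C_z$ and $\|s_p(0)\|$ introduced below.

\subsection{Semi-Implicit Variational Families}
Let $p$ be a density on $\R^d$ with score $s_p=\nabla\log p$. Draw $z$ from a mixing distribution $q$ on $\R^{d_z}$, draw $\xi\sim N(0,I_d)$ independently, and write $\theta=(z,\xi)$. Given measurable maps $\mu(\cdot;\phi)$ and $\sigma(\cdot;\phi)$, put
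\[
x=\mu(z;\phi)+\sigma(z;\phi)\odot\xi,\qquad \eta=\xi/\sigma(z;\phi),\qquad f=s_p(x)+\eta.
\]
The variational distribution $q_\phi$ is the law of $x$, and $-\eta$ is the score of $x$ given $z$. The mixing distribution may be implicit, that is, available only through samples.

\subsection{Kernel Stein Discrepancy}
Let $k$ be a continuous positive semi-definite kernel on $\R^d$, and let $\cH$ be the $d$-fold Cartesian product of its reproducing kernel Hilbert space. Define
\[
\Psi_\phi(\theta)=k(\cdot,x)f\in\cH,\qquad
\ell_\phi(\theta,\theta')=\langle\Psi_\phi(\theta),\Psi_\phi(\theta')\rangle=k(x,x')\langle f,f'\rangle .
\]
Because $\E[\eta\mid x]=-\nabla\log q_\phi(x)$, the KSD \citep{liu2016,chwialkowski2016} between $q_\phi$ and $p$ equals $\kappa(\phi):=\|\E\Psi_\phi\|$; see \citet[Proposition 3.2]{yu2026}. We write
\[
\cL(\phi)=\kappa(\phi)^2=\E\,\ell_\phi(\theta,\theta'),\qquad\kappa_*=\inf_{\phi\in\Phi}\kappa(\phi).
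\]

\section{Empirical Objectives for KSIVI}

Let $n\ge2$, and let $\theta_{ri}$, for $r\in\{1,2\}$ and $1\le i\le n$, be independent copies of $\theta$. We consider three unbiased estimates of $\cL(\phi)$:
\begin{gather*}
\hat\cL_{\rm pair}(\phi)=\frac1n\sum_{i}\ell_\phi(\theta_{1i},\theta_{2i}),\\
\hat\cL_{\rm van}(\phi)=\frac1{n^2}\sum_{i,j}\ell_\phi(\theta_{1i},\theta_{2j}),\qquad
\hat\cL_{\rm u}(\phi)=\frac1{n(n-1)}\sum_{i\ne j}\ell_\phi(\theta_{1i},\theta_{1j}).
\end{gather*}
The bound \eqref{eq:old} is for $\hat\cL_{\rm pair}$. The gradients of $\hat\cL_{\rm van}$ and $\hat\cL_{\rm u}$ are the vanilla and U-statistic gradient estimators of \citet{yu2026}. Each of the three objectives takes at most $2n$ evaluations of the networks and of the score. The last two take order $n^2$ kernel evaluations, and the first takes $n$. We call $\hat\phi\in\Phi$ an $\epsilon_{\rm opt}$-minimizer of $\hat\cL$ if $\hat\cL(\hat\phi)\le\inf_\Phi\hat\cL+\epsilon_{\rm opt}$.

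\section{Theoretical Results}

We use the following conditions throughout.

\begin{assumption}\label{asp:kernel}
The kernel satisfies $|k|\le1$ and is $B_1$-Lipschitz in each argument.
\end{assumption}

\begin{assumption}\label{asp:target}
The score $s_p$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{asp:nn}
For all $z\in\R^{d_z}$ and $\phi\in\Phi$, the norms of $\mu(z;\phi)$ and $\sigma(z;\phi)$ are at most $J(1+\|z\|)$, and every coordinate of $\sigma(z;\phi)$ is at least $L^{-1/2}$. Both maps are $G(1+\|z\|)$-Lipschitz in $\phi$.
\end{assumption}

\begin{assumption}\label{asp:z}
For all $t\ge0$, $\PP(\|z\|_\infty\ge t)\le2d_z\exp(-C_zt^2)$.
\end{assumption}

These follow from the hypotheses of \citet[Theorem 4.5]{yu2026} after the kernel is divided by their constant $B^2$, which divides every risk by $B^2$. We do not need their bounds on second derivatives of the kernel and the networks, or on third derivatives of $\log p$.

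Two scales govern the results. Fix $\delta\in(0,1)$ and set $\lambda=\log(4(d+d_z)n^2/\delta)$. The \emph{envelope} $S$ is defined by
\begin{equation}\label{eq:S}
R=\big(1+\sqrt{d_z\lambda/C_z}\big)\big(1+\sqrt{2\lambda}\big),\qquad S=\big(\|s_p(0)\|+2LJ\big)R.
\end{equation}
The \emph{local scale} of a nonnegative kernel is
\begin{equation}\label{eq:b}
b=\sqrt L+\sup_{x,y}\ k(x,y)^{1/4}\min\{L\|x-y\|,S\}.
\end{equation}
If $k$ takes negative values we set $b=S$. In all cases $b\le2S$, by Lemma~\ref{lem:trunc}(i).

If $k(x,y)\le(h/\|x-y\|)^4$ and $k\ge0$, then $b\le\sqrt L+Lh$. Every Mat\'ern kernel satisfies this for a suitable $h$. For the Gaussian kernel $\exp(-\|x-y\|^2/(2h^2))$ we get $b\le\sqrt L+2Lh$. For the inverse multiquadric kernel $(1+\|x-y\|^2/h^2)^{-\beta}$ with $0<\beta\le2$ we get $b\le\sqrt L+(Lh)^{\beta/2}S^{1-\beta/2}$.

\subsection{A Self-Bounding Inequality}

As in \citet{yu2026}, we truncate the base samples. Let
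\[
W=(1+\|z\|)(1+\|\xi\|_\infty),\qquad\chi=\one\{W\le R\},\qquad\tilde\Psi_\phi=\chi\Psi_\phi,\qquad\tilde\kappa(\phi)=\|\E\tilde\Psi_\phi\|.
\]
Lemma~\ref{lem:trunc} shows that $\|\tilde\Psi_\phi\|\le S$ and $|\tilde\kappa(\phi)-\kappa(\phi)|\le S/n^2$. The truncated loss is therefore at most $S^2$ in absolute value, and this is the origin of the constant in \eqref{eq:old}. Our first result says that the loss is much smaller in mean square when the KSD is small.

\begin{theorem}\label{thm:self}
Under Assumptions \ref{asp:kernel}--\ref{asp:z}, for every $\phi\in\Phi$,
\[
\Big(\E\big\langle\tilde\Psi_\phi(\theta),\tilde\Psi_\phi(\theta')\big\rangle^2\Big)^{1/2}\le40\,b^2+4S\,\tilde\kappa(\phi).
\]
\end{theorem}

\begin{proofsketch}
Let $m=\E\tilde\Psi_\phi$, and let $\rho(y)=\E[\chi k(y,x)]$ be the mass that the kernel sees near $y$. Since the score is Lipschitz, $m(y)$ is within $2b\rho(y)^{3/4}$ of $\rho(y)s_p(y)$. At points where $\rho^{1/4}\|s_p\|\le4b$, the contribution to the mean square is of order $b^4$. At the other points, nearby scores cannot cancel, so $m$ is aligned with $s_p$. Testing $m$ against the embedding of the score on this second region bounds the contribution of that region by a multiple of $S^2\|m\|^2$.
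\end{proofsketch}

Appendix~\ref{app:self} gives the proof. The kernel factor in the loss is essential to it. With a Gaussian target and kernel in dimension $d\ge3$, the KSD can tend to zero while the mass escapes to infinity \citep{gorham2017}, so a small KSD does not by itself bound the unweighted moments of $s_p$.

\subsection{Statistical Guarantees}

Define the rate function
\begin{equation}\label{eq:E}
\cE(\kappa;b,S,\alpha)=b\kappa\sqrt\alpha+\kappa^{3/2}\sqrt{S\alpha}+b^2\alpha+S^2\alpha^2,
\end{equation}
and put $\Lambda=2GRS(B_1S+2L)$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{asp:kernel}--\ref{asp:z} hold. Let $\epsilon\ge0$ be such that $\cN(\Phi,\epsilon)<\infty$, and set
\[
H=\log\cN(\Phi,\epsilon)+\log(3/\delta),\qquad\alpha=H/n.
\]
\begin{enumerate}
\item[(a)] Let $\hat\cL$ be $\hat\cL_{\rm van}$ or $\hat\cL_{\rm u}$. With probability at least $1-\delta$, every $\epsilon_{\rm opt}$-minimizer $\hat\phi$ of $\hat\cL$ satisfies
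\[
\cL(\hat\phi)-\kappa_*^2\lesssim\cE(\kappa_*;b,S,\alpha)+\Lambda\epsilon+\epsilon_{\rm opt}.
\]
\item[(b)] With probability at least $1-\delta$, every $\epsilon_{\rm opt}$-minimizer $\hat\phi$ of $\hat\cL_{\rm pair}$ satisfies
\[
\cL(\hat\phi)-\kappa_*^2\lesssim(b^2+S\kappa_*)\sqrt\alpha+S^2\alpha+\Lambda\epsilon+\epsilon_{\rm opt}.
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
The error of an all-pairs objective is the sum of a linear term, proportional to $\kappa(\phi)$, and a degenerate quadratic term. Bernstein-type inequalities bound both through the quantity in Theorem~\ref{thm:self}. A covering argument then gives $|\hat\cL(\phi)-\cL(\phi)|\lesssim\cE(\kappa(\phi);b,S,\alpha)+\Lambda\epsilon$ for all $\phi$ at once. The right side is sublinear in $\cL(\phi)$, which allows us to replace $\kappa(\hat\phi)$ by $\kappa_*$.
\end{proofsketch}

The full argument is in Appendix~\ref{app:main}. Since $b,\kappa_*\le2S$, for $\alpha\le1$ both parts imply the bound $S^2\sqrt\alpha+\Lambda\epsilon$ for exact minimizers. With $\epsilon=1/n$ this is \eqref{eq:old}. Part (b) improves on it without changing the estimator. The estimators do not depend on $\epsilon$, $b$, $S$ or $\kappa_*$. For a parametric family the discretization term costs only a logarithm.

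\begin{corollary}\label{cor:param}
Suppose in addition that $\Phi$ lies in a ball of radius $R_\Phi$ in $\R^D$. Let $\hat\phi$ minimize $\hat\cL_{\rm van}$ or $\hat\cL_{\rm u}$, and put $H=D\log(1+2R_\Phi\Lambda n/L)+\log(3/\delta)$. With probability at least $1-\delta$, the bound \eqref{eq:new} holds, and
\[
\cL(\hat\phi)\le2\kappa_*^2+C\Big(\frac{b^2H}{n}+\frac{S^2H^2}{n^2}\Big).
\]
\end{corollary}

For example, take the location-scale family of radius $J$ with a Gaussian kernel. Corollary 4.6 of \citet{yu2026} gives $\tO(L^2J^2\sqrt{d/n})$. If the family contains the target, Corollary~\ref{cor:param} gives $\tO\big((L+L^2h^2)d/n+L^2J^2d^2/n^2\big)$.

\subsection{Lower Bounds}

In this subsection an \emph{estimator} is any measurable, possibly randomized, map from the $2n$ samples $(\theta_{ri})$ to $\Phi$. It has unrestricted knowledge of the target, the kernel and the networks. It learns which mixing distribution is in force only through the samples. A restriction of this kind is needed, since otherwise $\cL$ could be minimized without sampling.

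\begin{theorem}\label{thm:lower}
Let $d,D\ge1$, and let $k$ be the Gaussian kernel with bandwidth $\sqrt{d/L}\le h\le J$. Suppose that $\delta\le1/10$, that $\alpha:=(D+\log(1/\delta))/n\le1$, and that $0\le\kappa\le LJ/8$. Put
\[
b_\kappa=\sqrt L+\frac{Lh}{\sqrt{\log(e+Lh/\kappa)}},\qquad b_0=\sqrt L .
\]
There exist a target with $\|s_p(0)\|\le\sqrt L$, a family indexed by $\Phi=\{0,1\}^D$, and a finite set $\mathcal Q$ of mixing distributions with the following properties.
\begin{enumerate}
\item[(i)] For every $q\in\mathcal Q$, Assumptions \ref{asp:kernel}--\ref{asp:z} hold with $d_z=3$, $C_z=1/2$ and $G=2J$, and $\kappa_*\le\kappa$.
\item[(ii)] For every estimator $\hat\phi$ there is a $q\in\mathcal Q$ under which
\[
\PP\Big(\cL(\hat\phi)-\kappa_*^2\ge c\,\cE(\kappa;b_\kappa,LJ,\alpha)\Big)>\delta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For comparison, consider all problems with the parameters in (i), with $|\Phi|\le2^D$ and $\|s_p(0)\|\le\sqrt L$. On this class $S\lesssim LJ\lambda$, so Theorem~\ref{thm:main}(a) with $\epsilon=0$ gives the upper bound $C\cE(\kappa;\sqrt L+Lh,LJ\lambda,\alpha)$. The minimax excess risk is therefore
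\[
\cE\big(\kappa;\sqrt L+Lh,\,LJ,\,\alpha\big)
\]
up to logarithmic factors, provided that $\kappa\ge Lh\,n^{-a}$ for some fixed $a$, or that $Lh^2$ is bounded. The condition $h^2\ge d/L$ asks that the bandwidth be at least the size of the smallest permitted conditional noise.

Our last result shows that part (a) of Theorem~\ref{thm:main} fails for the paired objective, even with Gaussian mixing.

\begin{proposition}\label{prop:pair}
Let $d=d_z=1$, $p=N(0,2)$ and $q=N(0,1)$, and let $k$ be the Gaussian kernel with $h=1$. For every sufficiently large $n$ there is a family with two members that satisfies Assumption~\ref{asp:nn} with $L=G=1$ and $J=\sqrt2$, that has $\kappa_*=0$, and for which the minimizer $\hat\phi$ of $\hat\cL_{\rm pair}$ obeys
\[
\PP\Big(\cL(\hat\phi)\ge\frac1{4\sqrt{5n}}\Big)\ge\frac13 .
\]
\end{proposition}

On the same problems, at any fixed confidence level, the all-pairs minimizers have risk $\mathcal O(1/n)$.

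\section{Related Works}

Training a sampler by minimizing the KSD was studied by \citet{hu2018} and \citet{fisher2021}, and the semi-implicit version is due to \citet{cheng2024}. The closest result to ours is that of \citet{yu2026}, from which we take the model, the assumptions and the use of truncation. For the likelihood-based surrogate objective of semi-implicit inference, \citet{plummer2025} gives an oracle inequality whose stochastic term has order $n^{-1/2}$.

For the maximum mean discrepancy with a bounded kernel, \citet{briol2019} and \citet{cherief2022} prove $n^{-1/2}$ oracle inequalities for the unsquared discrepancy, and \citet{ni2024} prove uniform concentration over classes of generators. Squaring an inequality of the first kind already yields a $1/n$ rate for well-specified models, with the envelope as its constant. The case $b=S$ of Theorem~\ref{thm:main}(a) is the analogue for KSIVI. Replacing the envelope by the local scale, and identifying the resulting four-term minimax rate, requires Theorems~\ref{thm:self} and~\ref{thm:lower}.

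Estimating the value of a single KSD is a related problem. The degeneracy of the U-statistic at the target goes back to \citet{liu2016} and \citet{chwialkowski2016}, and \citet{cribeiro2026} prove an $n^{-1/2}$ minimax lower bound. \citet{gogolashvili2026} shows that the sharp constant is the Hilbert--Schmidt norm of the Stein covariance operator. That work bounds the variance of the U-statistic through the second moment of the Stein kernel, and assumes that this moment is comparable to its value at the target. Our Lemma~\ref{lem:conc} is an exponential counterpart of that variance bound. Theorem~\ref{thm:self} derives a bound on the corresponding moment for KSIVI from the discrepancy itself.

Obtaining fast rates from a relation between variance and risk is a standard principle in learning theory \citep{bartlett2006,srebro2010}. The hypercube in Lemma~\ref{lem:cube} adapts Assouad's method as it is used in classification \citep{devroye1995}. One of our hard targets uses the known insensitivity of smooth kernels to rapid oscillations \citep{sriperumbudur2010}.

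\section{Conclusion}

We showed that the KSD bounds the variance of the KSIVI loss, and used this to obtain an excess risk bound that adapts to the approximation error. For the Gaussian kernel, the resulting sample complexity is linear in the network size $J$, where the earlier bound was quartic, and the rate is minimax optimal up to logarithms in the range stated above.

Some questions are left open. If $Lh^2$ is large and $\kappa$ is zero or superpolynomially small, our upper and lower bounds differ in the coefficient of $H/n$. We do not claim sharpness for slowly decaying kernels. As in the earlier statistical analysis, the kernel is fixed in advance, and the cost of finding an approximate empirical minimizer is not addressed.

\appendix
\section{Proofs}

\subsection{Truncation}

\begin{lemma}\label{lem:trunc}
Under Assumptions \ref{asp:kernel}--\ref{asp:z}, the following hold for all $\phi\in\Phi$.
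\begin{enumerate}
\item[(i)] $S^2\ge Ld$, and $\|s_p(x)\|+\|\eta\|\le S$ whenever $\chi=1$.
\item[(ii)] $\PP(\chi=0)\le\delta/(2n^2)$ and $|\tilde\kappa(\phi)-\kappa(\phi)|\le S/n^2$.
\item[(iii)] For all $\theta,\theta'$, the map $\phi\mapsto\chi\chi'\ell_\phi(\theta,\theta')$ is $\Lambda$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assumption~\ref{asp:nn} at $z=0$ gives $d/L\le J^2$, so $\sqrt{Ld}\le LJ\le S$. Also $\|x\|\le JW$ and $\|\eta\|\le\sqrt{Ld}\,\|\xi\|_\infty\le LJW$. As $W\ge1$,
\begin{equation}\label{eq:env}
\|\Psi_\phi\|\le\|s_p(x)\|+\|\eta\|\le(\|s_p(0)\|+2LJ)W=SW/R .
\end{equation}

(ii) Let $u\ge1$. If $\|z\|_\infty\le\sqrt{u\lambda/C_z}$ and $\|\xi\|_\infty\le\sqrt{2u\lambda}$, then $W\le uR$. Hence $\PP(W>uR)\le2(d+d_z)e^{-u\lambda}$, and the right side equals $\delta/(2n^2)$ at $u=1$. By \eqref{eq:env} and $\lambda\ge1$,
\[
|\tilde\kappa-\kappa|\le S\,\E\Big[\frac WR\one\{W>R\}\Big]
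=S\Big(\PP(W>R)+\int_1^\infty\PP(W>uR)\,du\Big)\le\frac S{n^2}.
\]

(iii) When $\chi=1$, the point $x$ is $GR$-Lipschitz in $\phi$. The function $t\mapsto1/t$ is $L$-Lipschitz on $[L^{-1/2},\infty)$, so $\eta$ is $LGR$-Lipschitz and $f$ is $2LGR$-Lipschitz. Since $\|f\|,\|f'\|\le S$ and $|k|\le1$, the product $k(x,x')\langle f,f'\rangle$ has Lipschitz constant at most $2B_1GRS^2+4LGRS=\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:self}}\label{app:self}

For a bounded random element $X$ of a separable Hilbert space, write
\[
v(X)=\big(\E\langle X,X'\rangle^2\big)^{1/2}=\|\E[X\otimes X]\|_{\HS}.
\]
We have $(X+Y)\otimes(X+Y)\preceq2X\otimes X+2Y\otimes Y$, and the Hilbert--Schmidt norm is monotone on positive operators. Therefore
\begin{equation}\label{eq:vsum}
v(X+Y)\le2v(X)+2v(Y).
\end{equation}

If $k$ takes negative values, then $v(\tilde\Psi_\phi)\le S^2=b^2$ and we are done. So assume $0\le k\le1$. Fix $\phi$ and write $s=s_p$. Split $\tilde\Psi_\phi=X+Y$, where $X=\chi k(\cdot,x)s(x)$ and $Y=\chi k(\cdot,x)\eta$. Let $m=\E\tilde\Psi_\phi$, so that $\|m\|=\tilde\kappa$, and let $\rho(y)=\E[\chi k(y,x)]$.

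\medskip\noindent\textbf{Step 1. A pointwise estimate for $m$.}
Fix $y\in\R^d$ with $\|s(y)\|\le S$. Then
\[
m(y)-\rho(y)s(y)=\E\big[\chi k(y,x)(s(x)-s(y))\big]+\E\big[\chi k(y,x)\eta\big].
\]
When $\chi=1$ we have $\|s(x)-s(y)\|\le2\min\{L\|x-y\|,S\}$. By \eqref{eq:b} and Jensen's inequality, the first expectation has norm at most
\[
2(b-\sqrt L)\,\E[\chi k(y,x)^{3/4}]\le2(b-\sqrt L)\rho(y)^{3/4}.
\]
For a unit vector $e$, conditionally on $z$, the variable $\langle e,\eta\rangle$ is centered Gaussian with variance at most $L$. H\"older's inequality and $k\le1$ give
\[
\E[\chi k(y,x)\langle e,\eta\rangle]\le\big(\E[\chi k(y,x)^{4/3}]\big)^{3/4}(3L^2)^{1/4}\le2\sqrt L\,\rho(y)^{3/4}.
\]
Adding the two estimates,
\begin{equation}\label{eq:pointwise}
\|m(y)-\rho(y)s(y)\|\le2b\,\rho(y)^{3/4}.
\end{equation}

\medskip\noindent\textbf{Step 2. The target score.}
Let $\cA=\{y:\|s(y)\|\le S,\ \rho(y)^{1/4}\|s(y)\|>4b\}$. For $y\in\cA$ the right side of \eqref{eq:pointwise} is at most $\frac12\rho(y)\|s(y)\|$, so
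\[
\langle m(y),s(y)\rangle\ge\tfrac12\rho(y)\|s(y)\|^2 .
\]
Define
\[
I=\E\big[\chi\one_\cA(x)\rho(x)\|s(x)\|^2\big]<\infty,\qquad g=\E\big[\chi\one_\cA(x)k(\cdot,x)s(x)\big]\in\cH .
\]
The reproducing property gives $\langle m,g\rangle=\E[\chi\one_\cA(x)\langle m(x),s(x)\rangle]\ge I/2$. Since $k$ is symmetric and nonnegative,
\[
\|g\|^2\le\E\Big[\chi\chi'\one_\cA(x)\one_\cA(x')k(x,x')\frac{\|s(x)\|^2+\|s(x')\|^2}2\Big]\le I .
\]
Thus $I/2\le\tilde\kappa\sqrt I$, that is, $I\le4\tilde\kappa^2$. If $\chi=1$ and $x\notin\cA$, then $\rho(x)\|s(x)\|^4\le256b^4$. Using $k^2\le k$, we obtain
\[
v(X)^2\le\E\Big[\chi\chi'k(x,x')\frac{\|s(x)\|^4+\|s(x')\|^4}2\Big]=\E\big[\chi\rho(x)\|s(x)\|^4\big]\le256b^4+S^2I .
\]
Hence $v(X)\le16b^2+2S\tilde\kappa$.

\medskip\noindent\textbf{Step 3. The conditional score.}
Conditioning on $(z,\eta')$ gives $\E\langle\eta,\eta'\rangle^4\le3L^2\E\|\eta'\|^4\le9L^4d^2$. By the Cauchy--Schwarz inequality and $k^4\le k$,
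\begin{equation}\label{eq:vY}
v(Y)^2\le\E\big[k(x,x')^2\langle\eta,\eta'\rangle^2\big]\le3L^2d\,\big(\E k(x,x')\big)^{1/2}.
\end{equation}
If $d\le4$, this is at most $12L^2\le12b^4$. Let $d\ge5$. Conditionally on $(z,x')$, the coordinates of $x-x'$ are independent Gaussians with variances at least $1/L$. So $\E e^{-t\|x-x'\|^2}\le(1+2t/L)^{-d/2}$, and
\[
\E\|x-x'\|^{-4}=\int_0^\infty t\,\E e^{-t\|x-x'\|^2}dt\le\frac{L^2}{(d-2)(d-4)}\le\frac{9L^2}{d^2}.
\]
By \eqref{eq:b}, $k(x,x')\le b^4(S^{-4}+L^{-4}\|x-x'\|^{-4})$. Together with $S^2\ge Ld$, this gives $\E k(x,x')\le10b^4/(Ld)^2$. Then \eqref{eq:vY} yields $v(Y)^2\le3\sqrt{10}\,Lb^2\le12b^4$.

In both cases $v(Y)\le4b^2$. By \eqref{eq:vsum}, $v(\tilde\Psi_\phi)\le40b^2+4S\tilde\kappa$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:param}}\label{app:main}

We use the following form of the inequality of \citet[Theorem 3.3]{gine2000}. Let $Y_{ri}$ be independent copies of a random variable $Y$. Let $g$ be a bounded symmetric function with $\E g(y,Y)=0$ for all $y$. For $t\ge1$, with probability at least $1-Ce^{-t}$,
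\begin{equation}\label{eq:glz}
\Big|\sum_{i,j\le n}g(Y_{1i},Y_{2j})\Big|\lesssim nt\,\big(\E g(Y,Y')^2\big)^{1/2}+\sqrt n\,t^{3/2}\sup_y\big(\E g(y,Y)^2\big)^{1/2}+t^2\|g\|_\infty .
\end{equation}
To get this form from their statement, bound the $L^2$ operator norm of $g$ by its $L^2$ norm. Their theorem also applies when the terms $i=j$ are deleted. By the decoupling inequality of \citet{pena1995}, the bound \eqref{eq:glz} then holds for $\sum_{i\ne j}g(Y_{1i},Y_{1j})$ as well.

\begin{lemma}\label{lem:conc}
Let $X_{ri}$ be independent copies of a random element $X$ of a separable Hilbert space, with $\|X\|\le S$. Put $m=\E X$ and $v=v(X)$. Let $t\ge1$ and $r=\sqrt{vt/n}+St/n$. Each of the following holds with probability at least $1-e^{-t}$:
\begin{align*}
\Big|\frac1{n^2}\sum_{i,j}\langle X_{1i},X_{2j}\rangle-\|m\|^2\Big|&\lesssim\|m\|r+r^2,\\
\Big|\frac1{n(n-1)}\sum_{i\ne j}\langle X_{1i},X_{1j}\rangle-\|m\|^2\Big|&\lesssim\|m\|r+r^2,\\
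\Big|\frac1n\sum_i\langle X_{1i},X_{2i}\rangle-\|m\|^2\Big|&\lesssim v\sqrt{t/n}+S^2t/n .
\end{align*}
\end{lemma}

\begin{proof}
It suffices to reach probability $1-Ce^{-t}$, because $t$ can then be replaced by $t+\log C\lesssim t$. The third bound is Bernstein's inequality, since the summands are bounded by $S^2$ and have second moment $v^2$.

For the first two, put $Y=X-m$ and $\Sigma=\E[Y\otimes Y]\preceq\E[X\otimes X]$. Then $\|Y\|\le2S$, and the operator and Hilbert--Schmidt norms of $\Sigma$ are at most $v$. Expand
\[
\langle X,X'\rangle-\|m\|^2=\langle m,Y\rangle+\langle m,Y'\rangle+\langle Y,Y'\rangle .
\]
The variable $\langle m,Y\rangle$ is centered, is bounded by $2S\|m\|$, and has variance at most $v\|m\|^2$. By Bernstein's inequality its sample means are $\lesssim\|m\|r$ in absolute value. For $g(y,y')=\langle y,y'\rangle$ on the ball of radius $2S$,
\[
\E g(Y,Y')^2\le v^2,\qquad\sup_y\E g(y,Y)^2\le4S^2v,\qquad\|g\|_\infty\le4S^2 .
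\]
By \eqref{eq:glz}, the average of the quadratic terms is $\lesssim vt/n+S\sqrt v\,(t/n)^{3/2}+S^2t^2/n^2\le r^2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat both parts together. Let $\hat\cL$ be the objective in question. For $y\ge0$ let
\[
F(y)=\begin{cases}\cE(\sqrt y;b,S,\alpha)&\text{in part (a)},\\ (b^2+S\sqrt y)\sqrt\alpha+S^2\alpha&\text{in part (b)}.\end{cases}
\]
This function is continuous and increasing. For $\gamma\in(0,1]$ and $u\ge0$, Young's inequality gives
\[
b\sqrt{\alpha u}\le\frac{\gamma u}2+\frac{b^2\alpha}{2\gamma},\qquad
u^{3/4}\sqrt{S\alpha}\le\frac{\gamma u}2+\frac{2S^2\alpha^2}{\gamma^3},\qquad
S\sqrt{\alpha u}\le\gamma u+\frac{S^2\alpha}{4\gamma}.
\]
The maps $y\mapsto y^{1/2}$ and $y\mapsto y^{3/4}$ are subadditive, so in both parts
\begin{equation}\label{eq:sublinear}
F(y+u)\le3\gamma^{-3}F(y)+\gamma u\qquad(y,u\ge0).
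\end{equation}
We also use the weighted arithmetic--geometric mean inequality in the form
\begin{equation}\label{eq:amgm}
\kappa S\alpha\le\kappa^{3/2}\sqrt{S\alpha}+S^2\alpha^2\qquad(\kappa\ge0).
\end{equation}
Let $\tilde\cL=\tilde\kappa^2$, and let $\tilde\cL_n$ be the objective $\hat\cL$ with $\Psi_\phi$ replaced by $\tilde\Psi_\phi$.

\medskip\noindent\textbf{Step 1. A uniform bound for the truncated objective.}
Take an $\epsilon$-net of $\Phi$ of size $\cN(\Phi,\epsilon)$. At each net point apply Lemma~\ref{lem:conc} with $X=\tilde\Psi_\phi$ and $t=H\ge1$. Theorem~\ref{thm:self} gives $v\lesssim b^2+S\tilde\kappa$, and so $r\lesssim b\sqrt\alpha+\sqrt{S\tilde\kappa\alpha}+S\alpha$. By \eqref{eq:amgm} and a union bound, with probability at least $1-\delta/3$ we have $|\tilde\cL_n-\tilde\cL|\lesssim F(\tilde\cL)$ on the net. Both $\tilde\cL_n$ and $\tilde\cL$ are $\Lambda$-Lipschitz by Lemma~\ref{lem:trunc}(iii). On the same event, \eqref{eq:sublinear} with $\gamma=1$ gives, for all $\phi\in\Phi$,
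\[
|\tilde\cL_n(\phi)-\tilde\cL(\phi)|\lesssim F(\tilde\cL(\phi)+\Lambda\epsilon)+\Lambda\epsilon\lesssim F(\tilde\cL(\phi))+\Lambda\epsilon .
\]

\medskip\noindent\textbf{Step 2. Removing the truncation.}
By Lemma~\ref{lem:trunc}(ii), with probability at least $1-\delta/2$ all $2n$ samples have $\chi=1$. In that case $\hat\cL=\tilde\cL_n$ on $\Phi$. The same lemma gives
\[
|\tilde\cL(\phi)-\cL(\phi)|\le2\kappa(\phi)S/n^2+S^2/n^4\lesssim F(\cL(\phi)).
\]
The last step uses $n^{-2}\le\min\{\alpha,\sqrt\alpha\}$ and, in part (a), \eqref{eq:amgm}. By \eqref{eq:sublinear} it follows that $F(\tilde\cL(\phi))\lesssim F(\cL(\phi))$. So there is a universal $C_1\ge1$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
|\hat\cL(\phi)-\cL(\phi)|\le C_1\big(F(\cL(\phi))+\Lambda\epsilon\big)\qquad\text{for all }\phi\in\Phi .
\end{equation}

\medskip\noindent\textbf{Step 3. Localization.}
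Let $u=\cL(\hat\phi)-\kappa_*^2$, which is finite and nonnegative. Apply \eqref{eq:uniform} at $\hat\phi$ and along a sequence of parameters whose risks tend to $\kappa_*^2$. This gives
\[
u\le C_1\big(F(\kappa_*^2+u)+F(\kappa_*^2)+2\Lambda\epsilon\big)+\epsilon_{\rm opt}.
\]
By \eqref{eq:sublinear} with $\gamma=1/(2C_1)$, the right side is at most $u/2+C(F(\kappa_*^2)+\Lambda\epsilon)+\epsilon_{\rm opt}$. Subtracting $u/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:param}]
Take $\epsilon=L/(\Lambda n)$. The volume bound gives $\cN(\Phi,\epsilon)\le(1+2R_\Phi/\epsilon)^D$, and $\Lambda\epsilon=L/n\le b^2H/n$. Theorem~\ref{thm:main}(a) now yields \eqref{eq:new}. The second claim follows from \eqref{eq:sublinear} with $y=0$, $u=\kappa_*^2$ and a small universal $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The change of variables $x\mapsto\sqrt Lx$ replaces $(L,h,J,\kappa)$ by $(1,\sqrt Lh,\sqrt LJ,\kappa/\sqrt L)$. It divides both the risk and $\cE(\kappa;b_\kappa,LJ,\alpha)$ by $L$. We may therefore assume that
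\[
L=1,\qquad 1\le\sqrt d\le h\le J,\qquad \kappa\le J/8 .
\]
Every family below has $\sigma\equiv(1,\dots,1)$, whose norm is at most $J$.

Call a law $\nu$ on $\R$ \emph{admissible} if $\nu(\{a:|a|\ge Jt\})\le2e^{-t^2/2}$ for all $t\ge0$. Point masses in $[-J,J]$ are admissible. So is every law whose density is at most twice that of $N(0,h^2)$. Given a target $p$, and writing $e_1$ for the first basis vector, put
\[
m_\nu=\E\big[k(\cdot,x)(s_p(x)+\xi)\big],\qquad x=ae_1+\xi,\quad a\sim\nu\ \text{independent of }\xi .
\]
For a pair $\nu_0,\nu_1$, write $\Delta=m_{\nu_1}-m_{\nu_0}$ and $M(\pi)=m_{\nu_0}+\pi\Delta$.

\begin{lemma}\label{lem:cube}
Let $s_p$ be $1$-Lipschitz and let $\nu_0,\nu_1$ be admissible. Suppose that $\pi_0\in[0,1/3]$ and $\langle M(\pi_0),\Delta\rangle\ge0$. There are a family indexed by $\{0,1\}^D$ and a finite set $\mathcal Q$ such that, for every $q\in\mathcal Q$, Assumptions \ref{asp:nn} and \ref{asp:z} hold with $d_z=3$, $C_z=1/2$, $G=2J$, and $\kappa_*=\|M(\pi_0)\|$. Moreover, for every estimator there is a $q\in\mathcal Q$ under which, with probability greater than $\delta$,
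\[
\cL(\hat\phi)-\kappa_*^2\gtrsim\gamma\langle M(\pi_0),\Delta\rangle+\gamma^2\|\Delta\|^2,\qquad\text{where }\gamma=\sqrt{\pi_0\alpha}+\alpha .
\]
\end{lemma}

\begin{proof}
Define $\pi_1$ by $\sqrt{\pi_1}=\sqrt{\pi_0}+\sqrt\alpha/8$. Then $\pi_1<1/2$ and $\pi_1-\pi_0\ge\gamma/64$. Let $K=D$ if $D\ge\log(1/\delta)$, and $K=1$ otherwise. Choose distinct points $u_{j,i}\in(0,1]$ for $1\le j\le K$ and $i\in\{0,1\}$.

For $\tau\in\{0,1\}^K$, let $q_\tau$ be the law of $z=(u,w_0,w_1)$, where the three coordinates are independent, $Jw_i\sim\nu_i$, and
\[
\PP(u=u_{j,\tau_j})=\frac{\pi_0}K,\qquad\PP(u=u_{j,1-\tau_j})=\frac{\pi_1}K,\qquad\PP(u=0)=1-\pi_0-\pi_1 .
\]
Let $\mathcal Q=\{q_\tau\}$. A union bound over the coordinates verifies Assumption~\ref{asp:z}. Set
\[
\mu(z;\phi)=\begin{cases}Jw_1e_1&\text{if }u=u_{j,\phi_j}\text{ for some }j\le K,\\ Jw_0e_1&\text{otherwise.}\end{cases}
\]
Then $\|\mu(z;\phi)\|\le J\|z\|$, and distinct parameters are at distance at least $1$. So Assumption~\ref{asp:nn} holds with $G=2J$.

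Let $\varrho(\phi,\tau)$ be the fraction of indices $j\le K$ with $\phi_j\ne\tau_j$, and put $t=(\pi_1-\pi_0)\varrho(\phi,\tau)$. Under $q_\tau$, the first case in the definition of $\mu$ has probability $\pi_0+t$. Hence
\[
\cL(\phi)=\|M(\pi_0+t)\|^2=\|M(\pi_0)\|^2+2t\langle M(\pi_0),\Delta\rangle+t^2\|\Delta\|^2 .
\]
This shows that $\kappa_*=\|M(\pi_0)\|$. It remains to find $\tau$ with $\PP_\tau(\varrho(\hat\phi,\tau)\ge1/16)>\delta$.

If $\tau$ and $\bar\tau$ differ only in coordinate $j$, then
\[
\int\sqrt{dq_\tau\,dq_{\bar\tau}}=1-\frac{(\sqrt{\pi_1}-\sqrt{\pi_0})^2}K=1-\frac\alpha{64K}.
\]
For any two laws, the Cauchy--Schwarz inequality gives $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$. Apply this to the laws of the $2n$ samples, noting that the law of $\xi$ does not depend on $\tau$. We get
\[
\PP_\tau(\hat\phi_j\ne\tau_j)+\PP_{\bar\tau}(\hat\phi_j\ne\bar\tau_j)\ge\frac12\Big(1-\frac\alpha{64K}\Big)^{4n}.
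\]
Averaging over $j$ and $\tau$, we find a $\tau$ with $\E_\tau\varrho(\hat\phi,\tau)\ge\frac14(1-\frac\alpha{64K})^{4n}$.

If $D\ge\log(1/\delta)$, then $n\alpha\le2K$, and Bernoulli's inequality gives $\E_\tau\varrho\ge7/32$. Since $\varrho\le1$, we get $\PP_\tau(\varrho\ge1/16)\ge5/32>\delta$. Otherwise $K=1$ and $n\alpha\le2\log(1/\delta)$. Then $\PP_\tau(\varrho=1)\ge\frac14e^{-n\alpha/8}\ge\frac14\delta^{1/4}>\delta$, because $\delta\le1/10$.
\end{proof}

All our targets have the form $p=p_1\otimes N(0,I_{d-1})$. The last $d-1$ coordinates of $s_p(x)+\xi$ then vanish, and the Gaussian kernel factorizes. So each inner product $\langle m_\nu,m_{\bar\nu}\rangle$ equals its one-dimensional value multiplied by
\begin{equation}\label{eq:factor}
(1+2/h^2)^{-(d-1)/2}\in[e^{-1},1].
\end{equation}

\begin{lemma}\label{lem:balanced}
There are a target with $1$-Lipschitz score and $\|s_p(0)\|\le1$, and admissible laws $\nu_0,\nu_1$, such that $\|M(1/4)\|\le\kappa/4$ and $\|\Delta\|\gtrsim b_\kappa$.
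\end{lemma}

\begin{proof}
By \eqref{eq:factor} we may take $d=1$. We use the inequality $\|g\|\ge|g(0)|$ for $g\in\cH$. Let $A=h/(5\sqrt{\log(e+h/\kappa)})$, with $A=0$ if $\kappa=0$. Then $b_\kappa=1+5A$.

\medskip\noindent\emph{Case $A<42$.}
Let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $1$, and let $p=\frac34N(0,1)+\frac14N(1,1)$. Then
\[
s_p(x)=-x+\psi(x),\qquad\psi(x)=\frac{e^{x-1/2}}{3+e^{x-1/2}}.
\]
We have $s_p'=-1+\psi(1-\psi)\in[-1,0]$ and $|s_p(0)|\le1$. The mixture with weight $1/4$ is $p$ itself, so $M(1/4)=0$ and $\Delta=-4m_{\nu_0}$. Since $h\ge1$,
\[
m_{\nu_0}(0)=\E[k(0,\xi)\psi(\xi)]\ge\E[e^{-\xi^2/2}\psi(\xi)].
\]
The right side is a positive universal constant, and $b_\kappa\le211$.

\medskip\noindent\emph{Case $A\ge42$.}
Put $\omega=1/(2A)$, so that $\omega h\ge5/2$. Let $p$ be the density with score
\[
s_p(x)=-\frac x{1+h^2}+A\sin(\omega x).
\]
It satisfies $|s_p'|\le1$ and $s_p(0)=0$. Let $\nu=N(0,h^2)$. Let $\nu_1$ be $\nu$ conditioned on $\{\sin(\omega a)>0\}$, an event of probability $1/2$, and let $\nu_0=(4\nu-\nu_1)/3$. Both are probability laws bounded by $2\nu$, hence admissible. Also $M(1/4)=m_\nu$ and $\Delta=\frac43(m_{\nu_1}-m_\nu)$.

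When $a\sim\nu$, we have $x\sim N(0,1+h^2)$ and $\E[\xi\mid x]=x/(1+h^2)$. Therefore $m_\nu=A\,\E[k(\cdot,x)\sin(\omega x)]$. In particular $m_\nu(0)=0$, by symmetry. Write $k(x,x')=\E_\zeta e^{i\zeta(x-x')}$ with $\zeta\sim N(0,h^{-2})$. Then
\begin{align*}
\|m_\nu\|^2&=\frac{A^2}4\,\E_\zeta\Big(e^{-(1+h^2)(\zeta+\omega)^2/2}-e^{-(1+h^2)(\zeta-\omega)^2/2}\Big)^2\\
&\le\frac{A^2}2\,\E_\zeta e^{-h^2(\zeta-\omega)^2}=\frac{A^2}{2\sqrt3}\,e^{-h^2\omega^2/3}.
\end{align*}
Since $h^2\omega^2/6=\frac{25}{24}\log(e+h/\kappa)$ and $A\le h/5$, we get $\|m_\nu\|\le\kappa/5$.

Now let $a\sim\nu_1$. We have $|x|k(0,x)\le h\le1+h^2$ and $A|\sin(\omega x)-\sin(\omega a)|\le|\xi|/2$, and $\E|\xi|\le1$. Hence
\[
m_{\nu_1}(0)\ge A\,\E[k(0,x)\sin(\omega a)]-3 .
\]
Here $\sin(\omega a)>0$ and $k(0,x)\ge e^{-a^2/h^2}e^{-\xi^2}$, and $\E e^{-\xi^2}=3^{-1/2}$. By the symmetry of $\nu$,
\begin{align*}
\E[k(0,x)\sin(\omega a)]&\ge\frac1{\sqrt3}\int e^{-a^2/h^2}|\sin(\omega a)|\,\nu(da)\\
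&\ge\frac1{\sqrt3}\int e^{-a^2/h^2}\sin^2(\omega a)\,\nu(da)=\frac{1-e^{-2\omega^2h^2/3}}6\ge\frac17 .
\end{align*}
Thus $\|\Delta\|\ge m_{\nu_1}(0)\ge A/7-3\ge A/14$, while $b_\kappa\le6A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\cE(\kappa;b_\kappa,J,\alpha)=T_1+T_2$, where
\[
T_1=\kappa^{3/2}\sqrt{J\alpha}+J^2\alpha^2,\qquad T_2=b_\kappa\kappa\sqrt\alpha+b_\kappa^2\alpha .
\]
It suffices to give a construction for each of $T_1$ and $T_2$, and to use the one for the larger term.

\medskip\noindent\textbf{Step 1. The term $T_1$.}
Take $p=N(0,I_d)$, and let $\nu_0,\nu_1$ be the point masses at $0$ and $J$. Then $s_p(x)+\xi=-ae_1$. So $m_{\nu_0}=0$ and
\[
\|\Delta\|^2=J^2(1+2/h^2)^{-d/2}\in[J^2/e,J^2].
\]
Put $\pi_0=\kappa/\|\Delta\|\le\sqrt e/8<1/3$. Then $\|M(\pi_0)\|=\kappa$ and $\langle M(\pi_0),\Delta\rangle=\kappa\|\Delta\|$. Lemma~\ref{lem:cube} gives an excess risk
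\[
\gtrsim\sqrt{\pi_0\alpha}\,\kappa\|\Delta\|+\alpha^2\|\Delta\|^2\gtrsim T_1 .
\]

\medskip\noindent\textbf{Step 2. The term $T_2$.}
Take the target and the pair from Lemma~\ref{lem:balanced}. If $\kappa>\|\Delta\|/6$, then $b_\kappa\lesssim\kappa\le J$. By \eqref{eq:amgm}, $T_2\lesssim\kappa^{3/2}\sqrt{J\alpha}+\kappa J\alpha\lesssim T_1$, and Step 1 suffices. Otherwise put $\pi_0=\frac14+\kappa/(2\|\Delta\|)\in[\frac14,\frac13]$. Then
\[
\|M(\pi_0)\|\le\frac\kappa4+\frac\kappa2\le\kappa,\qquad
\langle M(\pi_0),\Delta\rangle\ge\Big(\frac\kappa2-\frac\kappa4\Big)\|\Delta\| .
\]
In Lemma~\ref{lem:cube} we now have $\gamma\ge\sqrt\alpha/2$. The excess risk is therefore $\gtrsim\sqrt\alpha\,\kappa\|\Delta\|+\alpha\|\Delta\|^2\gtrsim T_2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pair}}

Let $a=n^{-1/4}$ and $\Phi=\{0,1\}$. Take $(\mu,\sigma)=(0,\sqrt2)$ for $\phi=0$, and $(\mu,\sigma)=(z+a,1)$ for $\phi=1$. Assumption~\ref{asp:nn} holds with the stated constants. For $\phi=0$ we have $f\equiv0$, so $\cL(0)=\hat\cL_{\rm pair}(0)=0$.

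For $\phi=1$, the Gaussian variables $x=z+\xi+a$ and $f=(\xi-z-a)/2$ are independent. Since $x-x'\sim N(0,4)$, we have $\E k(x,x')=5^{-1/2}$ and $\E k(x,x')^2=1/3$. Hence
\[
\cL(1)=\frac{a^2}{4\sqrt5}=\frac1{4\sqrt{5n}},\qquad
\E\,\ell_1^2=\frac13\Big(\frac12+\frac{a^2}4\Big)^2\longrightarrow\frac1{12}.
\]
The third absolute moment of $\ell_1$ is bounded uniformly in $n$. By the Berry--Esseen theorem,
\[
\PP\big(\hat\cL_{\rm pair}(1)<0\big)\longrightarrow\PP\big(N(0,1)<-\sqrt{3/20}\big)\ge\frac12-\sqrt{\frac3{40\pi}}>\frac13 .
\]
On the event $\hat\cL_{\rm pair}(1)<0$, the minimizer is $\hat\phi=1$. \qed

\end{document}
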